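# The Largest Gaussian Process Priors with a Prescribed Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies which Gaussian process (GP) models of a control-affine system have a prescribed relative degree $r$ almost surely. Probabilistic high-order control barrier functions rely on this property, and for $r\ge3$ it is a nonlinear constraint on the dynamics. We measure the size of a smooth prior by the number of Taylor coefficients, up to order $k$, that it leaves uncertain at a point. For $r\ge3$ and all $k$ above a threshold depending only on the state and input dimensions, we determine the exact maximum. At the level of Taylor series, a prior that attains or nearly attains it has one of two forms. One is a pure-feedback form in known coordinates. The other occurs only for one input and full relative degree, and its input gain is the Hamiltonian vector field of an unknown drift component. The bound also holds at first order at an equilibrium, and at every order when $r=3$. Finally, for matrix variate GPs with a nondegenerate stationary kernel and uncertain input gain, relative degree $r$ makes the barrier condition of order $r$ exactly Gaussian.

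**Index Terms—** Gaussian process, relative degree, control barrier function, pure-feedback form, differential module.

## I. Introduction

Many safety requirements concern quantities that the actuators affect only indirectly. A motor voltage changes a current, the current changes a velocity, and only then does the distance to an obstacle change. The length of this chain, the relative degree, is often known even when the dynamics are not. A system that learns its dynamics should be able to include this knowledge in its prior.

Exponential and high-order control barrier functions [2], [3] enforce safety at any relative degree when the dynamics are known. Dhiman, Khojasteh, Franceschetti and Atanasov [1] extend them to unknown dynamics. They model the drift and input gain as a GP, assume that the relative degree is known, and impose the barrier condition as a chance constraint. These two hypotheses interact. A Gaussian law is supported on an affine space, whereas the systems of relative degree $r\ge3$ do not form one. We therefore ask: *how much must a Gaussian prior already know about a system in order to know its relative degree?*

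This paper makes four **contributions**. First, for the usual stationary kernels, we show that the Lie derivatives of the barrier up to order $r-2$ must be known exactly. For the matrix variate kernel with uncertain input gain, this gives an exact form of the chance constraint of [1]. Second, in our main result (Proposition 3), we drop all assumptions on the kernel except smoothness. We prove a sharp bound on the number of uncertain Taylor coefficients up to any sufficiently high order, and classify the priors near the bound up to Taylor expansion. Third, we prove the first-order bound at an equilibrium. For example, a single-input linear system has relative degree $n$ subject to $n-1$ equations, but a Gaussian prior with this relative degree must satisfy $n(n-1)/2$. Finally, we show that a prior with nondegenerate drift and drift Jacobian has relative degree at most three, and reaches three only if its input gain is Hamiltonian.

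## II. Related Work

Dhiman et al. [1] treat relative degree above one with Cantelli's inequality and use sampling to estimate the moments when $r>2$. They do not examine the relative degree of the sampled dynamics. Aali and Liu [4] place a GP on the errors in the Lie derivatives instead of on the vector fields, and use frequentist error bounds. Our restrictions do not apply to that approach.

Sufficient conditions for uncertainty to preserve relative degree are classical in adaptive control. They include extended matching [5] and the parametric pure-feedback form of Kanellakopoulos, Kokotović and Morse [6], who also characterize when that form exists. GP backstepping assumes a triangular structure of this kind [7]. We start from the relative degree alone and ask which families are largest. GP priors satisfying *linear* constraints are constructed in [8]–[10], and Lange-Hegermann [9] uses modules over rings of differential operators for this purpose. We use such modules to study a nonlinear constraint.

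The closest mathematical precedent is Gerstenhaber's theorem [11]: a linear space of nilpotent real $n\times n$ matrices has dimension at most $n(n-1)/2$, with equality only for triangularizable spaces. See [12] for a proof by the trace form and [13] for extensions to graphs. Proposition 4 is an analogue for relative degree. Its proof combines the isotropy argument of [12] with a Hessian rank computation in the spirit of [14]. Proposition 3 is an analogue for nonlinear systems, in which a second extremal family appears.

## III. Problem Statement

Consider the system
$$\dot x=f(x)+g(x)u=F(x)\underline u,\qquad F\triangleq[f\;\;g],\quad \underline u\triangleq[1,\;u^\top]^\top, \tag{1}$$
with $u\in\mathbb R^m$ and $x$ in an open neighborhood $\mathcal X\subset\mathbb R^n$ of a point $x_0$. The safe set is $\{h\ge0\}$. The function $h$ is known, and $f,g,h$ are $C^\infty$.

### A. Notation

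We write $\mathcal L_f$ for the Lie derivative, $Df$ for the Jacobian, and $\partial_l$ for the $l$-th partial derivative. A *plant* is one particular $F$. Its *$k$-jet* lists the derivatives at $x_0$ of $f$ up to order $k$ and of $g$ up to order $k-1$. It is equivalent to the degree-$k$ Taylor polynomial of $f(x)+g(x)u$ at $(x_0,0)$.

### B. Relative Degree with Known Dynamics

A plant has relative degree $r$ at $x_0$ if
$$\mathcal L_g\mathcal L_f^{\,i}h=0\ \text{ on }\mathcal X,\qquad 0\le i\le r-2, \tag{2}$$
and $\mathcal L_g\mathcal L_f^{r-1}h(x_0)\ne0$. The entries of $\eta\triangleq[h,\dots,\mathcal L_f^{r-1}h]^\top$ then have independent gradients at $x_0$ [15, Sec. 4.1], so $r\le n$. For suitable gains $k_\alpha$ and initial states, safety follows from nonnegativity of the control barrier condition [2]
$$\mathrm{CBC}^{(r)}(x,u)\triangleq\mathcal L_f^rh(x)+\mathcal L_g\mathcal L_f^{r-1}h(x)u+k_\alpha^\top\eta(x).$$

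### C. Relative Degree with Unknown Dynamics

Throughout, a *prior* is a GP $F$ with $C^\infty$ sample paths.

**Definition 1.** A prior has *relative degree $r$ at $x_0$* if almost every sample does. Its *size at order $k$*, denoted $N_k$, is the rank of the covariance matrix of its $k$-jet.

**Remark 1.** Without this property, a chance constraint on $\mathrm{CBC}^{(r)}$ need not protect the sampled plants. Take $\dot x_1=x_2+\theta u$, $\dot x_2=u$, $h=x_1$ and $\theta\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Start at $(\epsilon,0)$ and apply $u=1$. For positive gains, $\mathrm{CBC}^{(2)}=1+k_\alpha^\top x\ge1$ as long as the state is safe. Yet $x_1(t)=\epsilon+\theta t+t^2/2$ becomes negative whenever $\theta<-\sqrt{2\epsilon}$. The probability of this tends to $1/2$ as $\epsilon\to0$, however small $\sigma$ is. •

The support $\mathcal S$ of a prior in the $C^\infty$ topology is a closed affine space [16, Thm. 3.6.1]. Condition (2) is closed, so if it holds almost surely, it holds throughout $\mathcal S$. The size $N_k$ is the dimension of the affine space of $k$-jets of plants in $\mathcal S$, and does not depend on the state coordinates. For almost every data set the posterior is concentrated on $\mathcal S$, so learning cannot undo a restriction imposed by the prior.

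**Problem 1.** Determine what relative degree $r$ implies for the kernels used in [1].

**Problem 2.** Among all priors with relative degree $r$ at $x_0$, find the largest $N_k$ and the structure of the priors attaining it.

## IV. Relative Degree of Coregionalization and Matrix Variate Priors

This section addresses Problem 1. Let $F$ have mean $[\bar f\;\;\bar g]$, and let the covariance of $\mathrm{vec}(F)$ be a finite sum
$$\sum_q\Sigma_q\,\kappa_q(x-x'),\qquad \Sigma_q\succeq0,\quad \Gamma_q\triangleq-\nabla^2\kappa_q(0)\succ0, \tag{3}$$
where the $\kappa_q$ are scalar stationary kernels. This covers the decoupled, coregionalization and matrix variate models of [1] with radial basis kernels. Put $h_i\triangleq\mathcal L_{\bar f}^{\,i}h$. Let $V_f$ and $V_g$ be the smallest subspaces that almost surely contain $f(x)-\bar f(x)$ and the columns of $g(x)-\bar g(x)$, respectively. They do not depend on $x$.

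**Proposition 1.** *Suppose that a prior with covariance (3) has relative degree $r\ge2$ at $x_0$. Then, near $x_0$, $\nabla h_i\perp V_f$ for $i\le r-3$ and $\nabla h_i\perp V_g$ for $i\le r-2$. In particular, $\mathcal L_f^{\,i}h=h_i$ there almost surely for $i\le r-2$.*

*Proof.* We have $\mathbb E\|g(x)\|^2>0$ on a neighborhood of $x_0$. At each of its points, the Gaussian matrix $g(x)$ is therefore nonzero almost surely.

Suppose that $\mathcal L_f^{\,i}h=h_i$ there for some $i\le r-3$, as is true for $i=0$. Fix $x$ and put $c=\nabla h_i(x)$, so that
$$\nabla\mathcal L_f^{i+1}h(x)=\nabla^2h_i(x)f(x)+Df(x)^\top c .$$
Each $\kappa_q$ is even, so $Df(x)$ is independent of $F(x)$. Given $F(x)$, the displayed vector has covariance $\sum_q(c^\top\Sigma_q^{f}c)\Gamma_q$, where $\Sigma_q^f$ is the drift block of $\Sigma_q$. By (2), the vector is orthogonal to a nonzero column of $g(x)$, so this covariance is singular. Hence $c^\top\Sigma^f_qc=0$ for every $q$. This gives $c\perp V_f$ and $\mathcal L_f^{i+1}h=h_{i+1}$, completing the induction. Now (2) reads $\nabla h_i^\top g=0$, which gives $\nabla h_i\perp V_g$. ∎

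**Proposition 2.** *In the setting of Proposition 1, let the covariance be $(B\otimes A)\kappa(x-x')$ with $B_{jj}>0$ for some $j\ge2$. Then $\operatorname{rank}A\le n-r+1$, and near $x_0$ the vector $\eta$ is deterministic and $\mathrm{CBC}^{(r)}(x,u)$ is Gaussian. For $p\in[1/2,1)$, the constraint $\mathbb P(\mathrm{CBC}^{(r)}\ge\zeta)\ge p$ is equivalent to the second-order cone constraint*
$$\mathbb E[\mathrm{CBC}^{(r)}]-\zeta\ \ge\ \Phi^{-1}(p)\sqrt{\mathrm{Var}[\mathrm{CBC}^{(r)}]}, \tag{4}$$
*where $\Phi$ is the standard normal distribution function. The same holds under the GP regression posterior for almost every data set.*

*Proof.* Here $V_f\subset\operatorname{range}A=V_g$. By Proposition 1, the independent vectors $\nabla h_0,\dots,\nabla h_{r-2}$ lie in $\ker A$, so also $\mathcal L_f^{r-1}h=h_{r-1}$. Thus $\mathrm{CBC}^{(r)}=\nabla h_{r-1}^\top F\underline u+k_\alpha^\top\eta$ is affine in $F$ for each $u$, and affine in $u$ for each $F$. Almost sure identities persist under almost every posterior. ∎

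**Remark 2.** At $p=0.99$, the multiplier in (4) is $2.33$, against $9.95$ from Cantelli's inequality in [1]. The proof also shows that such a prior cannot have zero mean, since then $\mathcal L_fh=h_1=0$. In particular, the zero-mean pendulum prior of [1] does not have relative degree two, although the pendulum does. •

## V. The Largest Priors with Relative Degree $r$

We turn to Problem 2 and allow arbitrary kernels. Fix a plant $F^0=[f^0\;\;g^0]\in\mathcal S$ with relative degree $r$ at $x_0$. Complete
$$z_i\triangleq\mathcal L_{f^0}^{\,i-1}h,\qquad i=1,\dots,r, \tag{5}$$
to local coordinates $z$. These coordinates are deterministic. From now on, components of $f$ and $g$ refer to them. For $r=2$, condition (2) says only that the first row of $g$ vanishes. This is linear and a GP can impose it exactly, so we take $r\ge3$.

### A. Two Extremal Families

The *pure-feedback form*, a variant of that in [6], is
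$$\begin{aligned}\dot z_i&=f_i(z_1,\dots,z_{i+1}), && i\le r-2,\\ \dot z_{r-1}&=f_{r-1}(z),\\ \dot z_i&=f_i(z)+g_i(z)u, && i\ge r.\end{aligned} \tag{P}$$
Its $k$-jet has
$$T_k\triangleq\sum_{i=1}^{r-2}\binom{k+i+1}{i+1}+(n-r+2)\binom{k+n}{n}+m(n-r+1)\binom{k+n-1}{n} \tag{6}$$
free entries. When $m=1$ and $r=n$, we also consider the *Hamiltonian form*
$$\begin{aligned}\dot z_i&=f_i(z_1,\dots,z_{i+1}),\qquad i\le n-3,\\ \dot z_{n-2}&=H(z),\\ \dot z_{n-1}&=f_{n-1}(z)-\lambda(z)\,\partial_nH(z)\,u,\\ \dot z_n&=f_n(z)+\lambda(z)\,\partial_{n-1}H(z)\,u,\end{aligned} \tag{H}$$
where $\lambda$ is known. The input moves the state along level sets of the unknown function $H$. Both forms are linear in their unknown functions.

**Lemma 1.** *Let $h=z_1$ and $\lambda=1$. Give the unknown functions in (P), or in (H), independent GP priors with squared exponential kernels. The resulting prior has relative degree $r$ at $x_0$ and satisfies $N_k=T_k$ for all $k\ge1$. The Hamiltonian prior does not have the form (P) in any deterministic coordinates whose first coordinate is $h$.*

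*Proof.* In (P), $\mathcal L_f^{\,i}h$ depends only on $z_1,\dots,z_{i+1}$ for $i\le r-2$, which gives (2). In (H) this holds for $i\le n-3$, and $\mathcal L_f^{n-2}h=a+bH$. Here $a$ and $b=\prod_{i\le n-3}\partial_{i+1}f_i$ depend only on $z_1,\dots,z_{n-2}$. Since $\mathcal L_gH=0$, (2) follows again.

The kernels have positive spectral densities, so finitely many distinct derivatives of the unknown functions at $x_0$ have a joint density. The gain $\mathcal L_g\mathcal L_f^{r-1}h(x_0)$ is a polynomial in these derivatives. It is nonzero for a chain of integrators, hence nonzero almost surely. Counting derivatives gives $N_k=T_k$. For (H), use $\binom{k+n}{n}=\binom{k+n-1}{n-1}+\binom{k+n-1}{n}$.

Finally, two independent samples $F,F'$ of the Hamiltonian prior satisfy
$$\mathcal L_{g'}\mathcal L_f^{n-2}h=b\,(\partial_{n-1}H'\,\partial_nH-\partial_nH'\,\partial_{n-1}H),$$
which is almost surely nonzero at $x_0$. The left side is coordinate-free, and it vanishes for any two plants that have the form (P) in common coordinates. ∎

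### B. Classification

The next proposition shows that every prior outside these two families is smaller by a growing margin.

**Proposition 3.** *There is an integer $k_0=k_0(n,m)$ such that every prior with relative degree $r\ge3$ at $x_0$ satisfies at least one of the following.*

1. *In the coordinates (5), the Taylor series at $x_0$ of every plant in $\mathcal S$ has the form (P).*
2. *We have $m=1$ and $r=n$, and all these Taylor series have the form (H) with $\lambda=\mathcal L_{g^0}\mathcal L_{f^0}^{n-1}h$.*
3. *$N_k\le T_k-k^3/7$ for all $k\ge k_0$.*

*Consequently, for each $k\ge k_0$ the maximum of $N_k$ is $T_k$, and equality at a single such $k$ forces 1) or 2).*

*Proof.* See Appendices A and B. ∎

If $h$, $F^0$ and almost all samples are real analytic, we may take $z$ analytic. The forms in 1) and 2) then hold almost surely on a fixed neighborhood of $x_0$.

**Remark 3.** Among plants close to $F^0$, one may choose $f$ and the last $n-r+1$ rows of $g$ freely, and solve (2) locally for the other rows. This leaves $T_k+(r-2)k^n/n!+O(k^{n-1})$ jet entries free. In this sense, a Gaussian prior must know $r-2$ functions of $n$ variables beyond what the relative degree itself requires. •

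### C. Linearization at an Equilibrium

Proposition 3 gives no useful bound for priors with few parameters. The following first-order result covers, in particular, Gaussian priors on linear systems.

**Proposition 4.** *Let a prior have relative degree $r\ge2$ at $x_0$, and suppose that $F^0$ can be chosen with $f^0(x_0)=0$. Then the affine space*
$$\mathcal A\triangleq\{(Df(x_0),g(x_0)):F\in\mathcal S,\ f(x_0)=0\}$$
*has codimension at least $m(r-1)+\sum_{a=2}^{r-1}(n-a)$ in $\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, and $N_1\le T_1$. Both bounds are attained by (P).*

*Proof.* See Appendix C. ∎

**Remark 4.** The proofs of Propositions 3 and 4 use only that $\mathcal S$ is affine. Polynomial identities that hold on a convex set hold on its affine hull. Both results therefore apply to any convex set of smooth plants with relative degree $r$, such as a polytope or a ball in a reproducing kernel Hilbert space, with $N_k$ the dimension of its set of $k$-jets. •

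## VI. Special Case: Relative Degree Three

Relative degree three is the highest that is compatible with a fully uncertain drift. The reason is the following elementary fact, which is also used in Appendix B.

**Lemma 2.** *Let $p=(p_1,\dots,p_s)$ and $y$ be independent indeterminates over a field of characteristic zero. If $v$ is a vector of affine functions of $(p,y)$ and $v^\top p=0$, then $v=Jp$ for a skew-symmetric matrix $J$ over that field.*

*Proof.* Write $v=c+Jp+Cy$ and compare coefficients in $v^\top p=0$. ∎

**Proposition 5.** *Let a prior have relative degree $r$ at $x_0$, and let $(f(x_0),Df(x_0))$ have nonsingular covariance. Then $r\le3$. If $r=3$, then at each $x$ near $x_0$ every column of $g$ almost surely equals $J(x)\nabla\mathcal L_fh(x)$, for a deterministic skew-symmetric $J(x)$ depending on the column. If $f$ and $g$ are independent, then $r\le2$.*

*Proof.* Let $r\ge3$ and use the coordinates (5), so that $\mathcal L_fh=f_1$. Near $x_0$, the vector $p=\nabla f_1(x)$ is a nondegenerate Gaussian. A column $v$ of $g(x)$ is an affine function of $p$ and of an independent standard Gaussian vector. By (2), $v^\top p=0$ almost surely, hence as a polynomial. Lemma 2 gives $v=Jp$. If $v$ is independent of $p$, then $J=0$. This cannot hold for every column, because $g(x_0)\ne0$.

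If $r\ge4$, we also have $v^\top(\nabla^2f_1)f+p^\top(Df)v=0$ at $x_0$. This is a polynomial identity in $f(x_0)$, $Df(x_0)$ and further independent Gaussian variables. Setting $f(x_0)=0$ leaves $p^\top(Df)Jp=0$ for every matrix $Df$ with first row $p^\top$. Varying the second row gives $p_2Jp=0$, so $J=0$ for every column, again a contradiction. ∎

For $r=3$, the upper bound needs no threshold.

**Proposition 6.** *Every prior with relative degree three at $x_0$ satisfies $N_k\le T_k$ for all $k\ge1$.*

*Proof.* See Appendix D. ∎

## VII. Conclusion

A Gaussian prior cannot encode a relative degree above two without encoding further knowledge of the system. With the stationary kernels (3), it must know the Lie derivatives of the barrier up to order $r-2$. With arbitrary smooth kernels, the priors that leave the most high-order Taylor coefficients uncertain have the pure-feedback or the Hamiltonian form. We have not given an explicit value of $k_0$. Whether $N_k\le T_k$ holds for $r\ge4$ and $k<k_0$ remains open outside the case of Proposition 4.

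## Appendix A: Reduction to a Differential Module

Let $K$ be the fraction field of the ring of real formal power series in $z-z(x_0)$. Smooth functions are replaced by their Taylor series. Let $\mathcal D_q$ be the ring of linear differential operators in $\partial_1,\dots,\partial_q$ with coefficients in $K$, and put $\mathcal D=\mathcal D_n$. We use the following standard facts about a finitely generated left $\mathcal D_q$-module $M$ [17], [18].

- The elements annihilated by a nonzero operator form the torsion submodule $tM$, and $M/tM$ is torsion-free.
- The rank, which is the largest number of $\mathcal D_q$-independent elements, is additive in exact sequences and is zero exactly for torsion modules. Hence a module of rank $d$ with $d$ generators is free on them.
- The derivatives up to order $k$ of a finite generating set span a $K$-space of dimension $(\operatorname{rank}M)\,k^q/q!+O(k^{q-1})$.

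The symmetric algebra $\operatorname{Sym}M$ is the polynomial ring over $K$ on any $K$-basis of $M$. It is an integral domain, and the $\partial_l$ extend to it as derivations.

A *model* is a $\mathcal D$-module $M$ with generators $\xi_i,\gamma_{ij}$ ($i\le n$, $j\le m$) such that $f=f^0+\xi$ and $g=g^0+\gamma$ satisfy (2) in $\operatorname{Sym}M$. Quotients of models are models. Give $\partial^\alpha\xi_i$ the order $|\alpha|$ and $\partial^\alpha\gamma_{ij}$ the order $|\alpha|+1$. Let $M_k$ be the $K$-span of these *monomials* of order at most $k$.

**Lemma 3.** *Every prior with relative degree $r$ at $x_0$ has a model $M$ such that:*

*(a) the Taylor series of every plant in $\mathcal S$ satisfies all identities that $f,g$ satisfy in $\operatorname{Sym}M$;*

*(b) $N_k\le\dim_KM_k$ for all $k$;*

*(c) the function $k\mapsto\dim_KM_k$ belongs to a finite set depending only on $n$ and $m$.*

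*Proof.* Let $E$ be the free $\mathcal D$-module on the symbols $\xi_i,\gamma_{ij}$. Each $\Delta\in\mathcal S-F^0$ defines a $\mathcal D$-linear map $e_\Delta:E\to K$ that sends the symbols to the entries of $\Delta$. Let $R=E_n\cap\bigcap_\Delta\ker e_\Delta$ and $M=E/\mathcal DR$.

The expressions in (2) lie in $\operatorname{Sym}E_n$ and vanish under every $e_\Delta$. Choose $\Delta_1,\dots,\Delta_s$ whose evaluations form a basis of the $K$-dual of $E_n/R$. In the dual basis, each expression becomes a polynomial over $K$ in $s$ variables. It vanishes on $\mathbb R^s$, because $\mathcal S-F^0$ is a real vector space. It is therefore the zero polynomial, and $M$ is a model. Every $e_\Delta$ factors through $M$ and extends to a homomorphism $\operatorname{Sym}M\to K$ commuting with the derivations. This proves (a).

For (b), choose $N_k$ monomials of order at most $k$ and $N_k$ elements $\Delta$ whose matrix of values at $x_0$ is nonsingular. The corresponding matrix of Taylor series has nonzero determinant. Hence these monomials are $K$-independent in $M$.

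For (c), fix a term order that compares the orders of monomials first. Run Buchberger's algorithm for $\mathcal D$-modules [18] on a $K$-basis of $R$. There are finitely many possible initial lists of leading monomials. Each step appends a reduced S-polynomial. Its order is at most twice the largest earlier order, and its leading monomial is not a derivative of an earlier leading monomial. The lists of monomials obeying these two rules form a finitely branching tree that depends only on $n,m$. By Dickson's lemma the tree has no infinite branch, so by König's lemma it is finite. Finally, $\dim_KM_k$ is the number of monomials of order at most $k$ that are not derivatives of a monomial in the final list. ∎

In a model, put $\phi_i\triangleq\mathcal L_f^{\,i-1}h$, so that $\phi_1=z_1$. Then
$$\phi_{i+1}=\sum_lf_l\,\partial_l\phi_i, \tag{7}$$
$$\sum_lg_{lj}\,\partial_l\phi_i=0\qquad(i\le r-1,\ j\le m). \tag{8}$$
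By (5), $f_i=z_{i+1}+\xi_i$ and $g_{ij}=\gamma_{ij}$ for $i\le r-1$, while row $r$ of $g^0$ is nonzero. For $0\le q\le r-2$, let $C(q)$ be the statement
$$\partial_l\phi_i=0\ \text{ for } i\le q<l,\qquad\text{and}\qquad \partial_l\phi_{q+1}=0\ \text{ for } l>q+1.$$

**Lemma 4.** *The following hold, with (a)–(c) referring to any model.*

*(a) If $a\le r-1$ and $\xi_1=\dots=\xi_{a-1}=0$, then $\phi_i=z_i$ for $i\le a$ and $\phi_{a+1}=z_{a+1}+\xi_a$.*

*(b) For $q\le r-1$, the matrix $[\partial_l\phi_i]_{i,l\le q}$ has nonzero determinant.*

*(c) $C(q)$ implies $\partial_lf_s=\partial_l\xi_s=0$ for $s\le q$ and $l>q+1$.*

*(d) Let $Q=Q'\oplus Q''$ be a direct sum of $\mathcal D_q$-modules with $Q''$ free. If $\psi\in\operatorname{Sym}Q$ and $\partial_q\psi=0$, then $\psi\in\operatorname{Sym}Q'$.*

*Proof.* Part (a) follows from (7) by induction. For (b), the constant term of $\phi_i$ is $z_i$, so the determinant has constant term $1$. For (c), apply $\partial_l$ to (7) for each $i\le q$. This gives $\sum_{s\le q}(\partial_lf_s)\partial_s\phi_i=0$, and (b) applies.

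For (d), $\operatorname{Sym}Q$ is a polynomial ring over $\operatorname{Sym}Q'$ whose variables are the derivatives of a basis of $Q''$. If any occurs in $\psi$, choose one, $w$, containing the highest power of $\partial_q$. The coefficient of the variable $\partial_qw$ in $\partial_q\psi$ is then $\partial\psi/\partial w\ne0$. ∎

## Appendix B: Proof of Proposition 3

Let $M$ be the model from Lemma 3 and $\bar M=M/tM$. Put $d^*=(n-r+2)+m(n-r+1)$, so that $T_k=d^*k^n/n!+O(k^{n-1})$. We show that 1) or 2) holds unless
$$\dim_KM_k\le T_k-k^3/7\quad\text{for all sufficiently large }k. \tag{9}$$
By Lemma 3(c), and since $r\le n$, the threshold in (9) can be chosen to depend only on $n,m$. Lemma 3(b) then turns (9) into 3). The last sentence of the proposition follows from Lemma 1, because 1) and 2) each imply $N_k\le T_k$.

Let $M^{(q)}$ be the $\mathcal D$-submodule generated by $\xi_1,\dots,\xi_q$. Let $M^{(q)}_k$ be the $K$-span of their derivatives of order at most $k$, and put
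$$\delta_q(k)\triangleq\sum_{i=1}^q\binom{k+i+1}{i+1}-\dim_KM_k^{(q)}.$$

**Step 1: The rank of $M$ is at most $d^*$.** We distinguish two cases.

*Case I: $\xi_1,\dots,\xi_{r-2}$ vanish in $\bar M$.* By Lemma 4(a) and (8), so do the $\gamma_{ij}$ with $i\le r-1$. The remaining $d^*$ generators generate $\bar M$.

*Case II: there is a least $a\le r-2$ with $\xi_a\ne0$ in $\bar M$.* In $\operatorname{Sym}\bar M$ we have $\phi_{a+1}=f_a$. Since $\bar M$ is torsion-free, $\partial_1\xi_a,\dots,\partial_n\xi_a$ are $K$-independent. The entries of $\nabla f_a$ can thus be taken among the polynomial variables of $\operatorname{Sym}\bar M$. By (8) and Lemma 2, each column of $g$ equals $J\nabla f_a$ for some $J\in K^{n\times n}$. Therefore
$$\gamma_{ij}\in\mathcal D\xi_a\ \text{ in }\bar M,\quad\text{for all } i,j. \tag{10}$$

Let $M''$ be the quotient of $\bar M/\mathcal D\xi_a$ by its torsion. It has rank one less than $M$, and $g=g^0$ in it. Suppose that $b\le r-2$ is least with $\xi_b\ne0$ in $M''$. Lemma 4(a) and (8) give $\sum_lg^0_{lj}\partial_l\xi_b=0$ for all $j$, so $\xi_b$ is torsion, a contradiction. Hence $\xi_1,\dots,\xi_{r-2}$ vanish in $M''$, which is generated by $\xi_{r-1},\dots,\xi_n$. It follows that
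$$\operatorname{rank}M\le n-r+3\le d^*.$$
The second inequality is an equality only if $m=1$ and $r=n$.

In either case, if $\operatorname{rank}M<d^*$, then $T_k-\dim_KM_k\ge k^n/n!-O(k^{n-1})$. Since $n\ge3$, (9) follows. Assume from now on that $\operatorname{rank}M=d^*$.

**Step 2: Structure in Case I.** The $d^*$ remaining generators form a basis of $\bar M$. Thus $M$ is the direct sum of $tM$ and the free module on them, and their derivatives are independent variables over $\operatorname{Sym}tM$.

The $\phi_i$ are built from the $\xi$'s alone, so they contain no derivative of a variable $\gamma_{lj}$ with $l\ge r$. The coefficient of $\gamma_{l1}$ in (8) gives
$$\partial_l\phi_i=0\qquad(i\le r-1,\ l\ge r).$$
By (8) and Lemma 4(b), the first $r-1$ rows of $g$ vanish. By Lemma 4(d), $\phi_1,\dots,\phi_{r-1}\in\operatorname{Sym}tM$. The coefficient of the variable $\xi_{r-1}$ in (7) then gives $\partial_{r-1}\phi_i=0$ for $i\le r-2$. So $C(r-2)$ holds. Counting the derivatives of the free generators,
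$$T_k-\dim_KM_k\ge\delta_{r-2}(k). \tag{11}$$

**Step 3: Structure in Case II.** Now $m=1$, $r=n$ and $d^*=3$, and $M''$ is free on $\xi_{n-1},\xi_n$. Therefore
$$M=M'\oplus\mathcal D\xi_{n-1}\oplus\mathcal D\xi_n,$$
where the kernel $M'$ of $M\to M''$ contains all the other generators.

Suppose that $\phi_i\in\operatorname{Sym}M'$ for some $i\le n-2$, as is true for $i=1$. Substitute (7) into $\mathcal L_g\phi_{i+1}=0$. For $l\in\{n-1,n\}$, the coefficient of the variable $\partial_n\xi_l$ is $g_n\,\partial_l\phi_i$. Since $g_n\ne0$, we get $\partial_l\phi_i=0$, and then (7) gives $\phi_{i+1}\in\operatorname{Sym}M'$. By induction,
$$\partial_{n-1}\phi_i=\partial_n\phi_i=0\qquad(i\le n-2). \tag{12}$$
By (8) and Lemma 4(b), $g_1=\dots=g_{n-2}=0$.

If $a\le n-3$, then (12) with $i=a+1$ gives $\partial_n\xi_a=0$ in $\bar M$, which is impossible. So $a=n-2$. By (10), $\bar M$ is generated by $\xi_{n-2},\xi_{n-1},\xi_n$, and is therefore free on them. Thus $M$ is the direct sum of $tM$ and the free module on these three elements. Lemma 4(d) and (12) give $\phi_1,\dots,\phi_{n-2}\in\operatorname{Sym}tM$. The coefficient of $\xi_{n-2}$ in (7) then gives $\partial_{n-2}\phi_i=0$ for $i\le n-3$. So $C(n-3)$ holds.

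The operator $\mathcal L_g$ involves only $\partial_{n-1}$ and $\partial_n$. By Lemma 4(c) and (12), it annihilates $f_1,\dots,f_{n-3}$ and all derivatives of $\phi_{n-2}$. Applying it to (7) with $i=n-2$ gives
$$0=\mathcal L_g\phi_{n-1}=(\partial_{n-2}\phi_{n-2})\,\mathcal L_gf_{n-2}.$$
The first factor has constant term $1$, so $g_{n-1}\partial_{n-1}f_{n-2}+g_n\partial_nf_{n-2}=0$. Since $\xi_{n-2}$ is not torsion, Lemma 2 applies in $\operatorname{Sym}M$ and yields
$$g_{n-1}=-\lambda\,\partial_nf_{n-2},\qquad g_n=\lambda\,\partial_{n-1}f_{n-2} \tag{13}$$
for some $\lambda\in K$. Constant terms show that $\lambda=g^0_n=\mathcal L_{g^0}\mathcal L_{f^0}^{n-1}h$. By (13), $M_k$ is spanned by the derivatives of the $\xi$'s of order at most $k$. The binomial identity in Lemma 1 now gives
$$T_k-\dim_KM_k\ge\delta_{n-3}(k). \tag{14}$$

**Step 4: Descent.** Suppose that $C(q)$ holds with $q\ge2$. By Lemma 4(c), $M^{(q)}$ is generated by $\xi_1,\dots,\xi_q$ over $\mathcal D_{q+1}$, and $\delta_q(k)\ge\delta_{q-1}(k)$. In this step, torsion refers to $\mathcal D_{q+1}$. For $i\le q$, the sum in (7) runs over $l\le q$ only. These equations therefore hold in $\operatorname{Sym}M^{(q)}$, and they pass to the quotient of $M^{(q)}$ by its torsion.

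Suppose that $b\le q-1$ is least with $\xi_b\ne0$ in that quotient. As in Lemma 4(a), $\phi_{b+1}=z_{b+1}+\xi_b$ there. Then $C(q)$ gives $\partial_{q+1}\xi_b=0$, a contradiction. So $M^{(q-1)}$ is torsion, and two possibilities remain.

- If $\xi_q$ is also torsion, then $\dim_KM^{(q)}_k=O(k^q)$. Hence $\delta_q(k)\ge k^{q+1}/(q+1)!-O(k^q)$, which exceeds $k^3/7$ for large $k$.
- Otherwise $M^{(q)}=M^{(q-1)}\oplus\mathcal D_{q+1}\xi_q$, with the second summand free. By $C(q)$ and Lemma 4(d), $\phi_1,\dots,\phi_q\in\operatorname{Sym}M^{(q-1)}$. The coefficient of $\xi_q$ in (7) gives $\partial_q\phi_i=0$ for $i\le q-1$. So $C(q-1)$ holds.

Start from $q=r-2$ in Case I and from $q=n-3$ in Case II, and descend while $q\ge2$. If the first possibility ever occurs, (11) or (14) gives (9). If it does not, $C(q)$ holds for every $q$ from $1$ to the starting value. Lemma 4(c) shows that each corresponding $f_q$ depends only on $z_1,\dots,z_{q+1}$. Together with the form of $g$ found in Step 2 or Step 3, these are the identities defining (P) or (H). By Lemma 3(a), they hold for the Taylor series of every plant in $\mathcal S$. ∎

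## Appendix C: Proof of Proposition 4

Let $c=\nabla h(x_0)$. At an equilibrium, $\mathcal L_g\mathcal L_f^{\,i}h(x_0)=c^\top P^iG$, where $(P,G)=(Df(x_0),g(x_0))$. Thus every $(P,G)\in\mathcal A$ satisfies
$$c^\top P^iG=0,\qquad 0\le i\le r-2. \tag{15}$$
Let $(P_0,G_0)$ come from $F^0$, and let $b$ and $b_0$ be the first columns of $G$ and $G_0$. After permuting and scaling the inputs, $c^\top P_0^{r-1}b_0=1$. The feedback $P\mapsto P-b\,c^\top P_0^r$ is an invertible linear map of the pairs $(P,G)$. It preserves (15) and this normalization, so we may assume that $c^\top P_0^r=0$. Then $c^\top P_0^ib_0=0$ for all $i\ne r-1$, and there is a basis in which
$$e_i^\top=c^\top P_0^{i-1},\qquad e_i=P_0^{r-i}b_0\qquad(i\le r).$$

Let $\mathcal T$ be the common kernel of the differentials of (15) at $(P_0,G_0)$. On variations of $G$ alone, these differentials return the first $r-1$ rows. So $\mathcal T$ has codimension $m(r-1)$. Put $\mu(P,G)=c^\top P^{r-2}b$. Its differential at $(P_0,G_0)$ is
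$$d\mu(Y,Z)=\sum_{i=1}^{r-2}Y_{i,i+2}+Z_{r-1,1}.$$
Let $\beta$ be its Hessian there. The direction space of $\mathcal A$ lies in $\mathcal T$, and $\beta$ vanishes on it. A subspace on which a symmetric bilinear form of rank $\rho$ vanishes has codimension at least $\rho/2$. It therefore suffices to show that $\beta$ has rank at least $2\nu$ on $\mathcal T$, where $\nu=\sum_{a=2}^{r-1}(n-a)$.

Let $E_{al}$ denote a matrix unit. For each of the $\nu$ pairs $(a,l)$ with $2\le a\le r-1$ and $a<l\le n$, define
$$U^{al}=(E_{al}P_0-P_0E_{al},\;E_{al}G_0),\qquad W^{al}=\begin{cases}(E_{l,a+2},\,0),&a\le r-2,\\ (0,\,E_{l1}),&a=r-1.\end{cases}$$
Adding any combination of the $W^{al}$ to $(P_0,G_0)$ gives a linear system of the form (P). Hence the $W^{al}$ lie in $\mathcal T$, and $\beta$ vanishes on their span.

Since $c^\top E_{al}=0$, the change of state $\exp(tE_{al})$ preserves every $c^\top P^iG$. So $U^{al}\in\mathcal T$, and at every point $(P,G)$ the derivative of $\mu$ along $(E_{al}P-PE_{al},E_{al}G)$ is zero. Differentiating this identity in the direction $(Y,Z)$ gives
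$$\begin{aligned}\beta\big(U^{al},(Y,Z)\big)&=-d\mu(E_{al}Y-YE_{al},\,E_{al}Z)\\&=-\langle W^{al},(Y,Z)\rangle+\mathbf 1_{\{l\le r\}}\,Y_{l-2,a},\end{aligned}$$
with the entrywise inner product. For $(Y,Z)=W^{a'l'}$, the last term vanishes unless $l'=l-2$. When the pairs are ordered by $l$, the matrix $\Lambda=[\beta(U^{al},W^{a'l'})]$ is therefore triangular with diagonal entries $-1$. The Gram matrix of all $2\nu$ vectors is $\begin{bmatrix}*&\Lambda\\ \Lambda^\top&0\end{bmatrix}$, which is nonsingular. This proves the codimension bound.

Finally, $N_1\le n+\dim\mathcal A\le n+n^2+nm-m(r-1)-\nu=T_1$. Counting the free entries of (P) shows that both bounds are attained. ∎

## Appendix D: Proof of Proposition 6

Let $M$ be the model from Lemma 3. For $r=3$, (8) reads $\gamma_{1j}=0$ and $\sum_lg_{lj}\partial_lf_1=0$. Define
$$U=\operatorname{span}_K\{\partial_l\xi_1:l\le n\},\qquad V=\{v\in K^n:v_1=v_2=0,\ v^\top\nabla\xi_1=0\},$$
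and let $d=\dim V\le n-2$.

Extend a basis of $U$ to a basis of $M$ by elements $y_t$. Modulo $U$, write a column of $\gamma$ as $\sum_tv^ty_t$ with $v^t\in K^n$. The coefficients of $y_t$ in the two equations give $v^t_1=0$ and $v^t_2+(v^t)^\top\nabla\xi_1=0$. Separating the constant term shows that $v^t\in V$. So, modulo $U$, the entries of each column of $\gamma$ are $K$-combinations of $d$ of them.

The relations $v^\top\nabla\xi_1=0$ for $v\in V$ express $d$ first derivatives of $\xi_1$ through the other $n-d$. Differentiating these relations, every derivative of $\xi_1$ of order at most $k$ is a combination of derivatives of order at most $k$ in those $n-d$ variables. Therefore
$$N_k\le\dim_KM_k\le(n-1)\binom{k+n}{n}+\binom{k+n-d}{n-d}+md\binom{k+n-1}{n}.$$
Increasing $d$ by one changes the right side by $m\binom{k+n-1}{n}-\binom{k+n-d-1}{n-d}\ge0$. At $d=n-2$, the right side equals $T_k$. ∎
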